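\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\FPT}{\mathrm{FPT}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\OPT}{OPT}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Width Dichotomy for Cranial Bandeau Remodeling\\ with Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{cranial bandeau remodeling}, a strip of bone is cut in $k$ places and fitted to a template. Drake et al.\ modeled this as a curve reshaping problem. They solved it in polynomial time when the pieces keep their order, and proved it NP-hard when the pieces may be rearranged. Their hard instances are cut at every available point, whereas an operation uses few cuts.

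We determine how much rearrangement an efficient algorithm can accommodate, assuming $\FPT\neq\Wone$. Fix a decidable, pattern-closed class of allowed orders. If its incidence graphs have bounded treewidth, a plan at least as good as the best allowed one can be found in polynomial time. Otherwise, for the area cost of Drake et al.\ and any fixed positive penalty for uncovered parts of the template, approximation within $n^{1-\eta}$ is $\Wone$-hard in the parameter $k$, for every $\eta>0$. This holds even for strictly convex, almost circular curves sampled at $n$ equally spaced angles. If the sampling may be uneven and the length tolerance is positive, no approximation factor computable in time polynomial in $n$ is achievable, even for a convex curve and a straight template.

{\small\textbf{Keywords:} Surgical planning, Curve reshaping, Parameterized complexity, Hardness of approximation, Permutation classes}
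\end{abstract}

\section{Introduction}

An infant whose skull sutures close too early develops a misshapen head. A common operation for this condition, \emph{craniosynostosis}, removes a strip of forehead bone called the \emph{bandeau}, scores it in a few places, and bends it onto a template. In larger operations the bone is separated into pieces, and these may be put back in a different order.

Drake et al.~\cite{drake} turned the choice of cuts into an optimization problem on two plane curves, with the misfit measured by the area between each piece and the template. They settled the two extreme cases. If the order of the pieces is fixed, a dynamic program finds an optimal plan. If it is arbitrary, the problem is strongly NP-hard and cannot be approximated in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

This leaves three ways in which one could hope to extend their algorithm. The first is to exploit the small number $k$ of cuts. Their computations on patient data use at most $13$ cuts on curves with $200$ points, while their reduction cuts at every point. A running time of $F(k)\,n^{O(1)}$ on curves with $n$ points is therefore compatible with their theorem. The second is to exploit the shape of the input, since a bandeau is nearly convex and evenly sampled, while their hard curves have tall spikes. The third is to allow only some orders. We show that the third idea works precisely for classes of orders of bounded width, and that beyond these classes the first two do not help, even in combination.

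\subsection{Related Work}

The closest earlier result is the hardness theorem in~\cite[Section 5]{drake}, proved from 3-Partition. Drygala~\cite{drygala} proved NP-hardness for a formulation with rearrangement and tested heuristics for it. Rundstr\"om~\cite{rundstrom} studied integer programming and local ratio methods for cranial vault remodeling. We know of no earlier lower bound for curve reshaping with $k$ as the parameter. The $k$-Fr\'echet distance~\cite{abru} also matches pieces of two curves out of order, but it does not move them. For strings, the analogous exact problem is Minimum Common String Partition. Bulteau and Komusiewicz~\cite{bk} showed that it is fixed-parameter tractable in the number of pieces, which might suggest a positive answer for curves as well.

The incidence graph of a permutation, and dynamic programming over its decompositions, come from the work of Ahal and Rabinovich~\cite{ar} on pattern matching. Our width is within a constant factor of the grid-width used by Jel\'inek, Opler and Pek\'arek~\cite{jop20} in their dichotomy for pattern matching on grid classes. Our algorithm adapts these ideas, together with the parsing of reordered strings due to Wu~\cite{wu}.

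Deriving hardness from unbounded treewidth through excluded planar minors follows Grohe~\cite{grohe}. Our encoding of a clique by rows and columns is a variant of Marx's tiling reduction~\cite{marx}, and planar flows with restricted values have been used for $\Wone$-hardness before, for example in~\cite{jansen}. With an arbitrary table of costs, these tools would give hardness routinely. The new part of our proof is geometric: the constraints must be imposed by the area between two convex curves, against plans that may cut at any sample point, overlap pieces, and reverse them.

\subsection{Our Contributions and Outline}

Section~\ref{sec:models} recalls the model and defines the width of an order. Section~\ref{sec:dp} extends the dynamic program of~\cite{drake} to all orders of bounded width, for any cost function.

Our main contribution is that no further extension is possible unless $\FPT=\Wone$. Consider any decidable, pattern-closed class of orders of unbounded width, the area cost, and a positive uncoverage penalty. Section~\ref{sec:circ} finds a hard circulation problem inside the class, and we realize it by curves in two ways.
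\begin{itemize}
\item Section~\ref{sec:straight} uses a convex curve, a straight template, uneven sampling and a positive length tolerance. It shows that every approximation factor computable in time polynomial in $n$ is $\Wone$-hard to achieve (Theorem~\ref{thm:straight}). Thus, for the area cost, the inapproximability in~\cite{drake} persists when time $F(k)\,n^{O(1)}$ is allowed.
\item Section~\ref{sec:circle} uses strictly convex, evenly sampled curves close to a circular arc, and works for every tolerance. It shows that the factor $n^{1-\eta}$ is $\Wone$-hard to achieve (Theorem~\ref{thm:circle}).
\end{itemize}
The resulting dichotomy is Corollary~\ref{cor:dichotomy}. The second construction also shows, with no complexity assumption, that every proper class of orders misses a perfect fit between some pair of convex curves (Corollary~\ref{cor:needed}).

\section{Computational Models}\label{sec:models}

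We write $[m]=\{1,\dots,m\}$. An \emph{FPT algorithm} runs in time $F(k)$ times a polynomial in the input size. Throughout, $F$ denotes some computable function.

\subsection{Curve Reshaping}

An instance consists of a \emph{deformed curve} $f$, an \emph{ideal curve} or \emph{template} $g$, and an integer $k$. The curves are graphs of continuous piecewise linear functions. They are given by finite sets $P$ and $Q$ of rational points, which include their endpoints and corners. We put $n=\max\{|P|,|Q|\}$. The part of a curve between two consecutive given points is a \emph{segment}.

A \emph{plan} with $k$ cuts divides $f$ at $k$ interior points of $P$ into $m=k+1$ \emph{pieces}, numbered $1,\dots,m$ from left to right. It clamps the two ends of each piece to two distinct points of $Q$. The part of $g$ between these points is the \emph{target} of the piece. Targets may overlap. A piece is \emph{reversed} if its left end is clamped to the right end of its target. The cost of the plan is the sum of the costs of its clamped pieces, plus a penalty $\delta$ for each segment of $g$ that lies in no target. This is problem (CR) of~\cite{drake}.

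\subsection{The Area Cost}

Our lower bounds concern the cost function of~\cite[Section 4.1]{drake}, which has a \emph{tolerance} $\alpha\in[0,1]$. The \emph{chord} of a curve is the line segment joining its ends. Let $s$ be the chord length of the target divided by that of the piece. If $s\notin[1-\alpha,1+\alpha]$, the cost is infinite. Otherwise the piece is scaled by $s$, rotated and translated so that its ends reach their clamps, and the cost is the area between the moved piece and its target. No cost is specified in~\cite{drake} for reversed pieces. We allow a reversed piece to be reflected in its chord as well, if that is cheaper, so our bounds hold under either convention. The numbers $\alpha$ and $\delta$ are fixed rationals.

The \emph{cap} of a convex curve is the region between the curve and its chord. For a convex piece and a convex target, the area between them is the area of the symmetric difference of their caps.

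\subsection{With Restricted Rearrangement}

Let $\pi$ be a permutation of $[m]$. A plan \emph{has order} $\pi$ if no piece is reversed and there are points $q_0,\dots,q_m$ of $Q$, from left to right, such that the target of piece $\pi(j)$ runs from $q_{j-1}$ to $q_j$. The points where consecutive targets meet are called \emph{joints}.

A \emph{class} $\C$ is a set of permutations that is closed under deleting an entry and renumbering the others. It is \emph{decidable} if membership in it is. A \emph{$\C$-plan} is a plan whose order lies in $\C$. The class of identity permutations gives the problem without rearrangement of~\cite{drake}.

The \emph{incidence graph} $G_\pi$ is the directed multigraph on $[m]$ with a \emph{cut arc} $i\to i+1$ for each $i\in[k]$ and a \emph{joint arc} $\pi(j+1)\to\pi(j)$ for each $j\in[k]$. Its degrees are at most $4$. The \emph{boundary} of a vertex set consists of the arcs with exactly one end in the set. The \emph{width} of $\pi$ is the least $w$ for which some rooted binary tree with leaf set $[m]$ has the following property: the set of leaves below any node has at most $w$ boundary arcs. This is the carving width, or congestion, of $G_\pi$. For graphs of bounded degree it is bounded if and only if the treewidth is bounded~\cite{bienstock}.

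For example, the \emph{separable} permutations arise by recursively splitting a block in two and optionally swapping the parts. They have width at most $4$. The permutations that are unions of two increasing subsequences form a class of unbounded width~\cite{jop21}.

For a function $\nu\ge1$, the \emph{$\nu$-gap problem} for $\C$ takes an instance with the area cost and a rational $\tau>0$. It asks to distinguish two cases:
\begin{description}
\item[Yes:] some $\C$-plan with exactly $k$ cuts costs at most $\tau$;
\item[No:] every plan with at most $k$ cuts costs more than $\nu(n)\,\tau$.
\end{description}
The No case ranges over all plans. Hardness of this problem therefore also rules out approximation algorithms that use orders outside $\C$, overlaps, reversals or fewer cuts.

\section{Dynamic Programming for Bounded Width}\label{sec:dp}

The subproblems in~\cite{drake} match one interval of $f$ with one interval of $g$. Allowing a bounded number of intervals on each side gives the following. Here an evaluation of the cost function counts as one step.

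\begin{theorem}\label{thm:dp}
Let $w\geq1$. For any cost function and any $\delta\ge0$:
\begin{enumerate}[(a)]
\item among the plans with $k$ cuts whose order has width at most $w$, a cheapest one can be found in time $n^{O(w)}$;
\item if $\C$ is a decidable class whose members have width at most $w$, a cheapest $\C$-plan with $k$ cuts can be found in time $F(k)\,n^{O(w)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We try all choices of $q_0$ and $q_m$. Each choice fixes the penalty, and we discard the part of $g$ that is not between these points.

(a) Let $U$ and $V$ be nonempty sets of segments of $f$ and of $g$. Count the pairs of consecutive segments of $f$ with exactly one member in $U$, and add the corresponding count for $g$ and $V$. Call $(U,V)$ \emph{admissible} if the total is at most $w$. There are $n^{O(w)}$ admissible pairs. If $U$ and $V$ are both intervals, let $\OPT(U,V,1)$ be the cost of clamping $U$ to $V$; otherwise let it be $\infty$. For $2\le t\le m$ put
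\[
\OPT(U,V,t)=\min\bigl(\OPT(U',V',t')+\OPT(U\setminus U',V\setminus V',t-t')\bigr),
\]
where $U'\subset U$, $V'\subset V$, $1\le t'<t$, and both pairs on the right are admissible.

Unfolding a finite value for the two whole curves and $t=m$ yields a plan, with some order $\pi$, and a binary tree on its pieces. At each node, the total counted above equals the number of boundary arcs in $G_\pi$. So $\pi$ has width at most $w$. Conversely, a plan and a tree certifying width at most $w$ describe one way to unfold the recurrence.

(b) Enumerate the permutations $\pi\in\C$ of $[m]$, and find a tree of width at most $w$ for each by exhaustive search. Regard each arc of $G_\pi$ as a variable whose value is the position of its cut or joint. Give a piece infinite cost if its ends, or its clamps, are not strictly increasing. The cost of piece $i$ then depends only on the arcs at vertex $i$. For each tree node and each assignment to its boundary arcs, store the least total cost of the pieces below the node. The table of a node is computed from those of its children by running through at most $n^{2w}$ assignments.
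\end{proof}

\section{Circulations on the Incidence Graph}\label{sec:circ}

Both reductions rest on one observation. If the cuts and joints of a plan slide while each piece stays as long as its target, then their displacements form a circulation in $G_\pi$.

A \emph{list circulation instance} is a directed multigraph with a finite list of integers on each arc. A \emph{solution} picks one value from each list so that inflow equals outflow at every vertex. A \emph{$\pi$-instance of range $R\geq1$} is such an instance on $G_\pi$, with lists $X_1,\dots,X_k$ on the cut arcs and $Y_1,\dots,Y_k$ on the joint arcs, all contained in $\{-R,\dots,R\}$. With the convention $x_0=x_m=y_0=y_m=0$, its solutions are the choices $x_i\in X_i$, $y_j\in Y_j$ that satisfy
\begin{equation}\label{eq:flow}
x_{\pi(j)}-x_{\pi(j)-1}=y_j-y_{j-1}\qquad\text{for all } j\in[m].
\end{equation}

Call $\pi$ \emph{reduced} if $|\pi(j+1)-\pi(j)|\ge2$ for all $j\in[k]$.

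\begin{lemma}\label{lem:reduced}
In a class of unbounded width, the reduced members have unbounded width.
\end{lemma}

\begin{proof}
Suppose $\pi$ is in the class and $|\pi(j+1)-\pi(j)|=1$. Deleting one of these two entries gives a member $\pi'$. Its graph arises from $G_\pi$ by merging the two vertices and removing the two arcs between them. A tree for $\pi'$ becomes a tree for $\pi$ when we give the merged leaf two children, each of which has at most $4$ boundary arcs. So if $\pi$ has width $w>4$, then $\pi'$ has width at least $w$. Repeat until the permutation is reduced.
\end{proof}

\begin{lemma}[Robertson and Seymour~\cite{rs}]\label{lem:rs}
Every planar graph is a minor of all graphs of sufficiently large treewidth.
\end{lemma}

We reduce from Clique, which is NP-hard, and is $\Wone$-hard when the clique size $\kappa$ is the parameter~\cite{df}.

\begin{lemma}\label{lem:clique}
Let $\C$ be a decidable class of unbounded width. Given a graph $\Gamma$ on $h$ vertices and $2\le\kappa\le h$, one can compute in time $F(\kappa)\,h^{O(1)}$ a reduced $\pi\in\C$ that depends only on $\kappa$, and a $\pi$-instance of range $O(\kappa^2h^2)$ that is solvable if and only if $\Gamma$ has a $\kappa$-clique. If $\C$ contains all permutations, this takes polynomial time and $k=O(\kappa^2)$.
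\end{lemma}

\begin{proof}
Let $V(\Gamma)=\{0,\dots,h-1\}$. We first build a planar instance $H$. Take a vertex $o$ and $\kappa^2$ disjoint arcs $e_{ij}$ avoiding $o$, where $i,j\in[\kappa]$. For each $i$, add $\kappa+1$ \emph{row arcs} that close up $o,e_{i1},\dots,e_{i\kappa}$ into a directed cycle. For each $j$, add \emph{column arcs} that do the same for $o,e_{1j},\dots,e_{\kappa j}$. Row arcs have the list $\{hs:s\in V(\Gamma)\}$ and column arcs have the list $V(\Gamma)$. The list of $e_{ij}$ consists of the numbers $hs+s'$, where $s=s'\in V(\Gamma)$ if $i=j$, and $ss'\in E(\Gamma)$ if $i\ne j$.

Digits in base $h$ are unique. So conservation at the two ends of each $e_{ij}$ forces all arcs of row $i$ to carry one value $hs_i$, and all arcs of column $j$ to carry one value $s'_j$. The lists of the $e_{ij}$ then say that $s_i=s'_i$ and that $s_1,\dots,s_\kappa$ form a clique. Conversely, a clique gives a solution by adding up flows around the $2\kappa$ cycles.

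To draw $H$, take a $\kappa\times\kappa$ grid whose rows and columns end at $o$ in the outer face. Split each grid vertex in two, one part keeping the left and upper edges and the other the right and lower edges. Hence $H$ is planar. We make it simple by subdividing each arc and giving both halves the old list. Let $e=O(\kappa^2)$ be the resulting number of arcs.

By Lemmas~\ref{lem:reduced} and~\ref{lem:rs}, there is a reduced $\pi\in\C$ such that $H$ is a minor of $G_\pi$, ignoring directions. Thus $G_\pi$ contains a tree for each vertex of $H$, these trees are disjoint, and each arc of $H$ is represented by an arc between the two appropriate trees. We find $\pi$ and this structure by enumeration, in time depending only on $\kappa$.

Put $R=eh^2$. Give each representing arc the list of the arc it represents, negated if their directions disagree. Give the tree arcs the list $\{-R,\dots,R\}$ and all other arcs the list $\{0\}$. Summing the conservation equations over each tree turns a solution on $G_\pi$ into one on $H$. Conversely, copy a solution on $H$ to the representing arcs. The imbalances at the vertices of any one tree sum to zero, and their absolute values sum to at most $R$. They can therefore be cancelled by a flow along the tree with values in $\{-R,\dots,R\}$.

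If all permutations are allowed, we can write $\pi$ down directly. Label the $2e$ arc ends of $H$ by $2,4,\dots,4e$, so that the ends at any one vertex receive successive labels. Let $\pi$ list these labels arc by arc, followed by the odd numbers below $4e$. Start the odd numbers with one that does not differ by $1$ from the last even entry. Then $\pi$ is reduced. The tree of a vertex is the path of cut arcs from its smallest label to its largest, and each arc of $H$ is represented by the joint arc between its two labels.
\end{proof}

In both geometric constructions we choose a large integer $M$ and place the cuts and joints near the \emph{nominal positions}
\[
a_i=M(1+\dots+i),\qquad b_j=M\bigl(\pi(1)+\dots+\pi(j)\bigr).
\]
Here $a_0=b_0=0$, and we write $T=a_m=b_m$, so that $T\le m^2M$.

\begin{lemma}\label{lem:offsets}
Divide one copy of $[0,T]$ at the points $a_i+x_i$ and another at the points $b_j+y_j$, where $i,j\in[k]$ and $|x_i|,|y_j|<M/4$. There is a length-preserving bijection between the parts of the two copies if and only if \eqref{eq:flow} holds. Any such bijection sends part $\pi(j)$ of the first copy to part $j$ of the second.
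\end{lemma}

\begin{proof}
Part $i$ of the first copy has length $iM+x_i-x_{i-1}$, and part $j$ of the second has length $\pi(j)M+y_j-y_{j-1}$. The four offsets have total absolute value less than $M$. So the lengths agree exactly when $i=\pi(j)$ and the $j$-th equation of \eqref{eq:flow} holds.
\end{proof}

\section{Hardness with a Straight Template}\label{sec:straight}

In the first construction the lists are written directly into $P$ and $Q$. The template is so long that every piece must be stretched almost as far as the tolerance permits, and this determines the length of its target. A slight corner near each nominal position forces a cut there.

\begin{theorem}\label{thm:straight}
Let $\C$ be a decidable class of unbounded width, let $0<\alpha\le1$ and $\delta>0$, and let $\nu(n)\ge1$ be computable in time polynomial in $n$. The $\nu$-gap problem for $\C$ is $\Wone$-hard with parameter $k$, even if $f$ is convex and $g$ is straight.
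\end{theorem}

\begin{proof}
Take the $\pi$-instance of Lemma~\ref{lem:clique}, of range $R$. Put $z_i=a_i+\frac12$ and $\theta=\min\{\alpha,\delta\}/T^2$, and define
\[
f(t)=\theta\sum_{i=1}^k\max\{0,t-z_i\}\quad\text{on }[0,T],\qquad g=0\quad\text{on }[0,(1+\alpha)T].
\]
We specify the discretizations by their first coordinates:
\[
P=\{0,z_1,\dots,z_k,T\}\cup\bigcup_{i=1}^k(a_i+X_i),\qquad
Q=(1+\alpha)\Bigl(\{0,T\}\cup\bigcup_{j=1}^k(b_j+Y_j)\Bigr).
\]
The number $n$ does not depend on $M$ once $M>2R$. We may therefore take $M$ to be the least integer above $32m^3R\,\nu(n)$, written in binary. Put $\tau=4\theta m^3RM$, so that $\nu(n)\tau<\theta M^2/8$.

Consider a piece over $[p,p']$, of horizontal extent $\lambda=p'-p$. The slopes of $f$ lie in $[0,\theta m]$, and $\theta^2m^2\le\alpha/T^2$. So the chord length $\ell$ of the piece is at most $(1+\alpha/T^2)\lambda$, and in particular
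\begin{equation}\label{eq:chord}
\lambda\le\ell\le(1+\alpha)\lambda\qquad\text{and}\qquad \ell<\lambda+\tfrac12 .
\end{equation}
Each corner inside the piece contributes the area of a triangle to its cap. Since $g$ is straight, the cost of the piece under an allowed scale factor $s$ is
\begin{equation}\label{eq:cap}
\frac{s^2\theta}{2}\sum_{i\,:\,p<z_i<p'}(z_i-p)(p'-z_i).
\end{equation}

Suppose first that $(x,y)$ is a solution. Cut at the points $a_i+x_i$, and use the order $\pi$ with $q_j=(1+\alpha)(b_j+y_j)$. This covers $g$. By Lemma~\ref{lem:offsets}, a piece of extent $\lambda$ has a target of length $(1+\alpha)\lambda$, so $1\le s\le1+\alpha\le2$ by \eqref{eq:chord}. Every corner is within $R+\frac12\le 2R$ of an end of its piece. By \eqref{eq:cap}, the plan costs at most $2\theta\cdot k\cdot2R\cdot T\le\tau$.

Suppose now that a plan with at most $k$ cuts costs less than $\theta M^2/8$. This is less than $\delta$, so the plan covers $g$. Let a piece of extent $\lambda$ have a target of length $(1+\alpha)\mu$. The condition $s\le1+\alpha$ gives $\mu\le\ell<\lambda+\frac12$. As $\mu$ and $2\lambda$ are integers, $\mu\le\lambda$. The values $\lambda$ sum to $T$, and by coverage the values $\mu$ sum to at least $T$. Hence $\mu=\lambda$ for every piece. It follows that the targets tile $g$, that all cuts are at integers, and that $s\ge1$ for every piece.

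If some set $a_i+X_i$ contained no cut, then $z_i$ would be at distance at least $M/2$ from both ends of its piece. By \eqref{eq:cap}, that piece would cost at least $\theta M^2/8$. So there are exactly $k$ cuts, at points $a_i+x_i$ with $x_i\in X_i$. Every piece now has extent at least $M-2R>2R$, so no two of the $k$ joints lie in the same set $(1+\alpha)(b_j+Y_j)$. The joints are therefore at points $(1+\alpha)(b_j+y_j)$ with $y_j\in Y_j$. By Lemma~\ref{lem:offsets}, $(x,y)$ is a solution.
\end{proof}

\section{Hardness for Evenly Sampled Convex Curves}\label{sec:circle}

The proof above depends on clustered sample points and on the limit to stretching. We now dispense with both. The two curves will be tiny radial perturbations of the same arc of a regular polygon. The perturbation of $f$ is a staircase, and that of $g$ has the same stairs in the order $\pi$. Each list entry is marked by a notch one vertex wide. A misplaced notch in the interior of a piece affects only two segments. A wrong height at a clamp displaces the whole piece, which is more expensive by a factor close to $n$.

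\subsection{The Construction}

Fix a reduced $\pi$ with $m\ge2$ and a $\pi$-instance of range $R$. Put $Z=m(2R+1)$. Let $N\ge4Z$ be an integer that also exceeds a sufficiently large absolute constant, and put $M=60N$. Then $T$ is even and $m^2\le T$. In this section, implied constants are absolute unless stated otherwise, and $o(\cdot)$ refers to $T\to\infty$.

For $t\in\{0,\dots,T\}$, define the staircases
\[
\bar u_t=i\quad\text{if }a_{i-1}<t\le a_i,\qquad\qquad \bar v_t=\pi(j)\quad\text{if }b_{j-1}<t\le b_j,
\]
with $\bar u_0=1$ and $\bar v_0=\pi(1)$. The \emph{notches} of $f$ are $0$, $T$ and the elements of the sets $a_i+X_i$. The notches of $g$ are $0$, $T$ and the elements of the sets $b_j+Y_j$. Each curve has at most $Z$ notches. The \emph{height} $u_t$ is $0$ at the notches of $f$ and $\bar u_t$ elsewhere. The height $v_t$ is $0$ at the notches of $g$ and $\bar v_t$ elsewhere.

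Identify the plane with $\mathbb C$ and put
\[
\omega=\frac{T+\ii}{T-\ii}=e^{\ii\varphi},\qquad \varphi=2\arctan\frac1T\in\Bigl[\frac1T,\frac2T\Bigr],\qquad \eps=T^{-5}.
\]
The $t$-th vertices of $f$ and $g$, for $0\le t\le T$, are
\[
-\ii\,\omega^{t-T/2}(1+\eps u_t)\qquad\text{and}\qquad-\ii\,\omega^{t-T/2}(1+\eps v_t).
\]
These vertices form $P$ and $Q$, so $n=T+1$. Their coordinates are rationals with $O(T\log T)$ bits.

Without the perturbation, the vertices lie on the unit circle within one radian of its lowest point, and consecutive segments turn by $\varphi$. The perturbation moves each vertex by at most $\eps m\le n^{-4}$. It changes the direction of each segment by $O(\eps m/\varphi)=o(\varphi)$. So both curves are graphs of functions, and they are \emph{strictly convex}: they turn left at every interior vertex.

\subsection{The Cost of One Piece}

Call a clamped piece \emph{aligned} if it has as many segments as its target and, when this number is at least $2$, the two caps lie on the same side of the common chord.

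\begin{lemma}\label{lem:aligned}
A piece that is not aligned costs $\Omega(T^{-3})$.
\end{lemma}

\begin{proof}
The \emph{shape} of a convex curve is the area of its cap divided by its squared chord length. It is invariant under similarities. An unperturbed arc of $\lambda$ segments has cap area $\frac12(\lambda\sin\varphi-\sin\lambda\varphi)$ and squared chord length $2(1-\cos\lambda\varphi)$. Its shape is therefore $\psi(\lambda\varphi)$, where
\[
\psi(z)=\frac{\sigma z-\sin z}{4(1-\cos z)},\qquad \sigma=\frac{\sin\varphi}{\varphi}\in[\tfrac12,1].
\]
For $0<z\le2$, the alternating Taylor series gives $2(1-\cos z)-z\sin z\ge z^4/12-z^6/180\ge z^4/20$. Also $4(1-\cos z)^2\le z^4$. Hence
\[
\psi'(z)=\frac{(1+\sigma)(1-\cos z)-\sigma z\sin z}{4(1-\cos z)^2}
\ge\sigma\,\frac{2(1-\cos z)-z\sin z}{4(1-\cos z)^2}\ge\frac1{40}.
\]
Note that $\psi(\varphi)=0$ and $\psi(2)<1$.

The perturbation changes cap areas and squared chord lengths by $O(\eps m)$, and all squared chord lengths are $\Omega(\varphi^2)$. So it changes shapes by $O(\eps m/\varphi^2)=o(\varphi)$. If a piece and its target have different numbers of segments, their shapes thus differ by $\Omega(\varphi)$. After clamping they share the chord of the target, so their cap areas differ by $\Omega(\varphi^3)$. This difference is a lower bound on the cost.

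If instead both have $\lambda\ge2$ segments and the caps lie on opposite sides, the cost is at least the area of the target's cap. This is $\Omega(\varphi^3)$, because $\psi(\lambda\varphi)\ge\varphi/40$.
\end{proof}

Now consider an aligned piece with $\lambda$ segments. Number the vertices of its target $0,\dots,\lambda$ from left to right. Number the vertices of the piece $0,\dots,\lambda$, beginning with the end that is clamped to vertex $0$. Let $D_t$ be the height of vertex $t$ of the piece minus the height of vertex $t$ of the target. A \emph{witness} is a progression $(t,t+d,t+2d,t+3d)$ in $\{0,\dots,\lambda\}$, with $d$ of either sign, such that
\[
D_t\ne D_{t+d}=D_{t+2d}=D_{t+3d}.
\]
The next lemma says that no scaling or rigid motion used in clamping can hide a witness.

\begin{lemma}\label{lem:witness}
If an aligned piece has $W$ witnesses, no two of which share an index other than $0$ or $\lambda$, then it costs $\Omega(W\eps\varphi)$.
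\end{lemma}

\begin{proof}
We may assume $W\ge1$, so $\lambda\ge3$. Rotate the piece and the target about the origin, first reflecting the piece if it is reversed, so that their $t$-th vertices $A_t$ and $B_t$ lie on the ray through $\omega^t$. Then $A_t-B_t=\eps D_t\omega^t$. Since the piece is aligned, the clamping similarity now preserves orientation. Write it as $S(z)=z-\eps K(z)$, where $K(z)=K_1z+K_0$ with $K_0,K_1\in\mathbb C$.

The conditions $S(A_0)=B_0$ and $S(A_\lambda)=B_\lambda$ say that $K(A_0)=D_0$ and $K(A_\lambda)=D_\lambda\omega^\lambda$. We have $|A_\lambda-A_0|=\Omega(\lambda\varphi)$ and $|A_t-A_0|=O(\lambda\varphi)$. Hence $K_1=O(m/(\lambda\varphi))$ and $K(A_t)=O(m)$. Consequently
\[
S(A_t)-B_t=\eps\,\omega^t\zeta_t,\qquad\text{where}\quad \zeta_t=D_t-K(A_t)\,\omega^{-t}=O(m).
\]
Let $E_t=\re\zeta_t$, which measures the radial error at vertex $t$. Then $E_0=E_\lambda=0$. Replacing $A_t$ by $\omega^t$ inside $K$ causes an error of $O(\eps m^2/\varphi)=o(1)$, so
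\begin{equation}\label{eq:radial}
E_t=D_t-L_t+o(1),\qquad\text{where}\quad L_t=\re K_1+\re(K_0\omega^{-t}).
\end{equation}

The sequence $L$ is a linear combination of $1$, $\omega^t$ and $\omega^{-t}$. With $\beta=1+2\cos d\varphi$, it therefore satisfies
\[
L_t-\beta L_{t+d}+\beta L_{t+2d}-L_{t+3d}=0.
\]
On a witness, the same combination of $D$ equals $D_t-D_{t+3d}$, a nonzero integer. The absolute values of the four coefficients sum to at most $8$. By \eqref{eq:radial}, every witness contains an index at which $|E|\ge1/9$. This index is neither $0$ nor $\lambda$, so we obtain $W$ distinct such indices.

Fix one of them, $t$, and rotate the plane so that $\omega^t$ and $\omega^{t+1}$ become $e^{-\ii\varphi/2}$ and $e^{\ii\varphi/2}$. The segments $S(A_t)S(A_{t+1})$ and $B_tB_{t+1}$ have their ends within $O(\eps m)$ of these two points. On each of their lines, the real part is thus an affine function of the imaginary part $y$, with slope $O(\eps m/\varphi)$. Let $\Lambda(y)$ be the difference of the two functions. Since $m\varphi=o(1)$,
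\[
\Lambda\bigl(-\sin(\varphi/2)\bigr)=\re\bigl(\eps e^{-\ii\varphi/2}\zeta_t\bigr)+O(\eps^2m^2/\varphi)=\eps\bigl(E_t+o(1)\bigr).
\]
So the affine function $\Lambda$ has absolute value at least $\eps/10$ somewhere in $[-\varphi/2,\varphi/2]$. Rescale $y$ by $\varphi$ and use the equivalence of norms on the two-dimensional space of affine functions. This gives
\[
\int_{-\varphi/4}^{\varphi/4}|\Lambda(y)|\,dy=\Omega(\eps\varphi).
\]

The integral is the area of a region between the two segments. The region lies in the sector $|\arg z|<\varphi/3$, which no other segment of the moved piece or of the target enters. Each of the two caps is the fan from the origin over its curve, minus the same triangle. The region lies in the symmetric difference of the fans, and hence in that of the caps. Different indices $t$ give disjoint sectors, so the $W$ areas add up.
\end{proof}

\subsection{The Reduction}

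\begin{lemma}\label{lem:gap}
There is an absolute constant $c_0>0$ such that the following hold for all $\alpha\in[0,1]$ and $\delta\ge T^{-3}$.
\begin{enumerate}[(a)]
\item If the $\pi$-instance is solvable, some plan of order $\pi$ moves every piece rigidly and costs at most $4mZ\eps\varphi$.
\item If a plan with at most $k$ cuts costs less than $c_0N\eps\varphi$, then the $\pi$-instance is solvable. Moreover, the plan has exactly $k$ cuts, and its $j$-th target from the left belongs to piece $\pi(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a solution $(x,y)$, cut at the vertices $a_i+x_i$ and use the order $\pi$, with $q_j$ at vertex $b_j+y_j$. This covers $g$. By Lemma~\ref{lem:offsets}, every piece has as many segments as its target. All ends of pieces and targets are notches, so they lie on the unit circle. Each piece is therefore clamped by a rotation about the origin, which every tolerance allows.

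The vertices of piece $i$ that are more than $2R$ steps from both of its ends have height $i$, and so do the corresponding vertices of its target. Thus the moved piece coincides with its target, except in at most $2(2R+1)$ sectors of angle $\varphi$. Each of these contributes at most $\frac12\bigl((1+\eps m)^2-1\bigr)\sin\varphi\le2\eps m\varphi$. Summing over the $m$ pieces gives $4mZ\eps\varphi$.

(b) Choose $c_0\le1$ so that $N/2$ witnesses as in Lemma~\ref{lem:witness} force a cost of at least $c_0N\eps\varphi$. The plan costs less than $N\eps\varphi\le T^{-5}$. It therefore covers $g$, and by Lemma~\ref{lem:aligned} all its pieces are aligned. Both curves have $T$ segments, so the targets tile $g$. In particular there are as many joints as cuts.

\emph{Step 1: for all $i,j\in[k]$, there is a cut within $3N$ of $a_i$ and a joint within $3N$ of $b_j$.} Suppose that no cut is within $3N$ of $a_i$. Then the two \emph{halves}
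\[
\{a_i-3N+1,\dots,a_i\}\qquad\text{and}\qquad\{a_i+1,\dots,a_i+3N\}
\]
lie in a single piece. They correspond, in one direction or the other, to $6N$ consecutive vertices of $g$. Define $\bar D$ like $D$, but from the staircases $\bar u$ and $\bar v$.

The staircase $\bar u$ is constant on each half and changes by $1$ between them. Since $6N<M$, the staircase $\bar v$ changes at most once on the corresponding vertices. If it changes, it does so by at least $2$ in absolute value, because $\pi$ is reduced. Choose a half on which $\bar v$ is constant. Then $\bar D$ is constant on this half, and differs from that constant at every vertex of the other half.

Take the $N$ vertices of the other half that are nearest to the chosen half. They begin $N$ disjoint four-term progressions, with step $N$ or $-N$, whose last three terms lie in the chosen half. At most $2Z\le N/2$ of these progressions involve a notch of $f$ or of $g$. On the others $D=\bar D$, so they are witnesses. This contradicts the choice of $c_0$.

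The argument for $b_j$ is the same with the curves exchanged. This time $\bar v$ changes by at least $2$ between the halves, and $\bar u$ changes at most once, by $1$. Again the two changes cannot cancel.

The nominal positions on each curve are at least $M$ apart. So there are exactly $k$ cuts $a_i+x_i$ and $k$ joints $b_j+y_j$, with $|x_i|,|y_j|\le3N<M/4$. By Lemma~\ref{lem:offsets}, equations \eqref{eq:flow} hold and the $j$-th target belongs to piece $\pi(j)$. It remains to show that $x_i\in X_i$ and $y_j\in Y_j$.

\emph{Step 2: each end of a piece has the same height as its clamp.} Piece $i$ has $\lambda\ge M-6N=54N$ segments. Let $6N<t\le21N$. The $t$-th vertex from either end of the piece, or of its target, lies on the stair of height $i$, more than $3N>R$ steps from both ends of that stair. So it is not a notch, and $D_t=D_{\lambda-t}=0$. If $D_0\ne0$, then the progressions $(0,d,2d,3d)$ with $6N<d\le7N$ are $N$ witnesses that share only the index $0$. This is impossible, so $D_0=0$. By symmetry, $D_\lambda=0$.

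\emph{Step 3: all cuts and joints are notches.} The $i$-th cut has height $0$, $i$ or $i+1$, and it is an end of both piece $i$ and piece $i+1$. An end of the target of piece $\pi(j)$ has height $0$, $\pi(j)$, or an entry next to $\pi(j)$ in $\pi$. As $\pi$ is reduced, the target of piece $i$ has no end of height $i+1$, and the target of piece $i+1$ has no end of height $i$. By Step 2, the cut has height $0$.

Thus all ends of pieces have height $0$, and by Step 2 so do all joints. The only notches of $f$ within $3N$ of $a_i$ are those in $a_i+X_i$, and likewise for $g$. Hence $x_i\in X_i$ and $y_j\in Y_j$.
\end{proof}

\begin{theorem}\label{thm:circle}
Let $\C$ be a decidable class of unbounded width, and let $\alpha\in[0,1]$, $\delta>0$ and $0<\eta<1$. The $n^{1-\eta}$-gap problem for $\C$ is $\Wone$-hard with parameter $k$. This holds even if $f$ and $g$ are strictly convex, and each has exactly one vertex on each of $n$ equally spaced rays from the origin, within $n^{-4}$ of the unit circle. If $\C$ contains all permutations, the same restricted problem is also NP-hard.
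\end{theorem}

\begin{proof}
Apply the construction to the $\pi$-instance of Lemma~\ref{lem:clique}. Choose $N$ to satisfy the earlier requirements, and also $N^{-3}\le\delta$ and $N^\eta>480\,m^3Z/c_0$. For fixed $\eta$ and $\delta$, this is possible with $N$ polynomial in $m$ and $R$. The curves can then be written down in time polynomial in $m$ and $R$, and $k$ depends only on $\kappa$.

Put $\tau=8mZT^{-6}$, and recall that $T^{-6}\le\eps\varphi\le2T^{-6}$. If $\Gamma$ has a $\kappa$-clique, Lemma~\ref{lem:gap}(a) gives a $\C$-plan with $k$ cuts and cost at most $\tau$. Otherwise, by Lemma~\ref{lem:gap}(b), every plan with at most $k$ cuts costs at least
\[
c_0NT^{-6}=\frac{c_0N}{8mZ}\,\tau\ge\frac{c_0\,n}{480\,m^3Z}\,\tau>n^{1-\eta}\,\tau.
\]
Here we used $N\le n\le60m^2N$. When $\C$ contains all permutations, the whole reduction takes polynomial time.
\end{proof}

The area cost is rational and can be evaluated in polynomial time~\cite{drake}. So Theorem~\ref{thm:dp} applies to it, and we obtain the dichotomy.

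\begin{corollary}\label{cor:dichotomy}
Assume $\FPT\ne\Wone$. Consider the area cost with fixed $\alpha\in[0,1]$ and $\delta>0$. Let $\C$ be a decidable class, and let $\OPT_\C$ be the least cost of a $\C$-plan with $k$ cuts. The following are equivalent.
\begin{enumerate}[(i)]
\item The class $\C$ has bounded width.
\item An FPT algorithm finds a $\C$-plan with $k$ cuts and cost $\OPT_\C$.
\item A polynomial-time algorithm finds a plan with $k$ cuts and cost at most $\OPT_\C$.
\item For some $0<\eta<1$, an FPT algorithm finds a plan with at most $k$ cuts and cost at most $n^{1-\eta}\OPT_\C$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dp}, (i) implies (ii) and (iii). Each of these implies (iv). An algorithm as in (iv) decides the $n^{1-\eta}$-gap problem, so (iv) implies (i) by Theorem~\ref{thm:circle}.
\end{proof}

The experiments in~\cite{drake} suggest that rearrangement is unnecessary in practice. In the worst case, however, no proper class of orders can stand in for all of them, even on convex curves.

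\begin{corollary}\label{cor:needed}
Let $\C$ be a class that omits some permutation, and let $\alpha\in[0,1]$ and $\delta>0$. There are an integer $k$ and curves of the kind in Theorem~\ref{thm:circle} such that some plan with $k$ cuts has area cost $0$, while every $\C$-plan with at most $k$ cuts has positive cost. For the separable permutations one can take $k=3$.
\end{corollary}

\begin{proof}
Take a permutation outside $\C$ with at least four entries. Double its entries and append the odd numbers, as in the proof of Lemma~\ref{lem:clique}. This gives a reduced $\pi\notin\C$. For the separable permutations, take $\pi=2413$ instead. Let every list be $\{0\}$, let $R=1$, and take $N$ large. In the plan of Lemma~\ref{lem:gap}(a), each piece then coincides with its target. By Lemma~\ref{lem:gap}(b), a $\C$-plan with at most $k$ cuts and cost $0$ would have order $\pi$.
\end{proof}

\section{Conclusion}

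The dynamic program of Drake et al.\ extends to rearrangements of bounded width. Unless $\FPT=\Wone$, it extends to no other decidable class of orders when uncovered parts of the template are penalized. This remains true for their area cost on convex, evenly sampled curves, with an arbitrary computable dependence of the running time on the number of cuts.

Our bounds concern relative error, and the areas in our examples are very small. They do not preclude good additive guarantees, which may be what matters clinically. We also leave three questions open. Is the factor $n^{1-\eta}$ the true limit for evenly sampled convex curves? Does hardness persist when the algorithm may use a constant factor more cuts than the plan it competes with? Does it persist when the template is one fixed curve instead of part of the input?

\end{document}
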